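\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\hull}{\mathrm{hull}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Sph}{\mathrm{Sph}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{A Fairness Staircase for Feature-based Individually Fair $k$-center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In feature-based individually fair clustering, each point $v$ asks for $m_v$ similar points in its own cluster. We determine how well the radius of such a clustering can be approximated when every point must receive an $\alpha$ fraction of its demand. The answer is a staircase: for every fixed $\alpha\in(\frac1{c+1},\frac1c]$, with $c$ a positive integer, the best polynomial-time ratio is $\Theta(k^{1/c})$, unless $\mathsf P=\mathsf{NP}$. In $\R^D$ the staircase stops after $D$ steps, so a ratio independent of $k$ is possible exactly when $\alpha\le 1/(D+1)$. The algorithms are deterministic and accept arbitrary similarities and demands. The lower bound is a reduction from Label Cover whose soundness comes from the Lebesgue covering theorem. It holds for fixed $k$, even when all demands are equal and large.
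\end{abstract}

\section{Introduction}

When people are clustered for recommendations or services, a person can end up in a cluster with almost nobody like them. Group fairness constraints \cite{CKLV17} address this for a fixed list of protected groups. Kar et al.\ \cite{Kar21}, inspired by \cite{DHPRZ12}, proposed an individual version. Features define which pairs of points are similar, and each point $v$ must share its cluster with at least $m_v$ similar points. These features may be unrelated to the distances used for clustering.

Kar et al.\ show that meeting all demands at minimum cost is NP-hard, and they propose an algorithm that aims to meet about a $1/k$ fraction of each demand. With many clusters this is a weak promise to an individual. One would like to guarantee a half or a third of every demand, however large $k$ is, and to know what such a guarantee costs.

\paragraph{The Question.} How does the achievable clustering quality depend on the fraction $\alpha$ of the demands that is honored, and does it help if the clustering uses only a few features? We study this for the radius ($k$-center) objective, the limit $p\to\infty$ of the $\ell_p$ costs in \cite{Kar21}. The experiments of that paper suggest this setting: five of its six baselines are $k$-center algorithms, and every dataset is clustered on two distance features.

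Table~\ref{tab:main} gives the answer. The order of the best ratio changes only when $\alpha$ passes the reciprocal of an integer. Honoring $51\%$ of every demand is as hard as honoring all of it, whereas $50\%$ brings the ratio down from $k$ to $\sqrt k$. With two distance features, one third is the largest fraction compatible with a constant ratio.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& $\frac12<\alpha\le1$ & $\frac13<\alpha\le\frac12$ & $\frac14<\alpha\le\frac13$ & $\frac1{c+1}<\alpha\le\frac1c$, \ $c\ge4$\\
\midrule
$\R$ & $k$ & $1$ & $1$ & $1$\\
$\R^2$ & $k$ & $k^{1/2}$ & $1$ & $1$\\
$\R^3$ & $k$ & $k^{1/2}$ & $k^{1/3}$ & $1$\\
All metrics & $k$ & $k^{1/2}$ & $k^{1/3}$ & $k^{1/c}$\\
\bottomrule
\end{tabular}
\caption{Order of growth in $k$ of the best polynomial-time ratio for the radius, for fixed $\alpha$, assuming $\mathsf P\ne\mathsf{NP}$. The benchmark is the best clustering that meets all demands in full.}
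\label{tab:main}
\end{table}

\paragraph{Contributions.} Fix $\alpha\in(0,1]$ and let $c=\lfloor1/\alpha\rfloor$.
\begin{itemize}
\item \textbf{Hardness:} For every fixed $k>4^c$, achieving ratio $\frac12k^{1/c}-2$ is NP-hard (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}). The main new tool is a lemma which shows that, on the unsatisfiable instances of the reduction, a clustering can be interpolated continuously across a $c$-dimensional cube.
\item \textbf{Algorithm:} In every metric, a deterministic polynomial-time algorithm gives each point at least $m_v/c$ similar points and has ratio $12c^2k^{1/c}$ (Theorem~\ref{thm:algo}). It needs no lower bound on the demands and loses no $\eps$ in fairness, so the endpoints of the steps are settled as well.
\item \textbf{Thresholds:} A ratio independent of $k$ is possible in $\R^D$ exactly when $\alpha\le1/(D+1)$. If we allow a factor $2^{O(k)}$ in the running time, the corresponding threshold is $1/2$ for tree metrics and $1/3$ for planar graph metrics (Corollaries~\ref{cor:euclid} and~\ref{cor:minor}).
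\end{itemize}

\paragraph{Related Work.} The closest work is \cite{Kar21}. Its hardness results concern exact fairness. They exclude any approximation for non-metric costs, and an FPTAS for metric costs. Its Theorem~4 states a $(1+\delta)$-approximation for sum costs with given centers, meeting a $(1-\eps)/k$ fraction of each demand when $m_v=\Omega(k\log n/\eps^2)$. The proof applies a Chernoff bound to indicators that all depend on the center drawn for $v$, and the conference version presents the algorithm as a heuristic. We do not use that theorem. We know of no earlier algorithm for this model that guarantees a fraction independent of $k$ with a ratio sublinear in $k$, and of no earlier hardness result that survives relaxing the demands.

With a complete similarity graph and equal demands, the problem is $k$-center with a lower bound on cluster sizes, which has a constant-factor approximation \cite{APF10}. With two nonempty clusters and no costs, it is the satisfactory partition problem \cite{BTV06}. The individual fairness notions of \cite{JKL20,CDEST22} constrain distances to centers and are different from the one studied here.

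The geometric part of our algorithm uses known ideas. We start from a net as in \cite{HS85} and split it into a few layers of well-separated pieces, as in the decompositions of Linial and Saks \cite{LS93}, who also bounded such decompositions from below using Sperner's and Tucker's lemmas. Drexler et al.\ \cite{DEL22} use layered partitions for connected $k$-center, obtaining ratios $O(\log^2k)$ in general metrics and $O(D^{5/2})$ in Euclidean $\R^D$, against a hardness factor of $3$. Our Claim~\ref{cl:color} is a local-search form of the minimal separator argument of Papasoglu \cite{Pap20}, with the discrete count of \cite{ABHK21}. What is new in the algorithm is the passage from $c$ layers to a $1/c$ fraction of every demand.

Topology has been used to prove hardness of coloring problems \cite{DRS05,KOWZ23}. Mirzakhani and Vondr\'ak \cite{MV15} used a Sperner-type lemma to obtain Unique Games hardness for hypergraph labeling. Our reduction uses long codes \cite{BGS98} and needs only the standard hardness of Label Cover. The distributions in its analysis are analogues of fractional certificates in query complexity \cite{Tal13}, and the induction in Appendix~\ref{app:lemma} was suggested by Nisan's block sensitivity arguments \cite{Nis91}.

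\section{Preliminaries}

Let $V$ be a set of $n$ points and $F$ a finite set of facilities, all located in a metric space with distance $d$. Several points may share a location. A \emph{clustering} is a map $\phi:V\to F$ that uses at most $k$ facilities, and its \emph{radius} is $\max_v d(v,\phi(v))$. The case $|F|=k$ is the assignment problem with given centers. For a set $C$, we write $d(v,C)=\min_{u\in C}d(v,u)$.

\subsection{Similarity}

In \cite{Kar21}, each point has a feature vector $X_v$, and distinct points $u,v$ are similar if $e^{-d'(X_u,X_v)}>\gamma$, for a distance $d'$ on features and a parameter $\gamma$. Let $\Gamma(v)$ be the set of points similar to $v$. Our algorithms use only that this relation is symmetric.

Conversely, every simple graph on $V$ arises in this way with $d'$ Euclidean. Give each vertex its edge-incidence vector, padded with private coordinates so that it has exactly $n$ ones. Squared distances are then $2n-2$ for adjacent pairs and $2n$ for the others, and any $\gamma$ strictly between $e^{-\sqrt{2n}}$ and $e^{-\sqrt{2n-2}}$ works. We therefore describe similarity by a graph.

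\subsection{Individual Fairness}

Each point has an integer demand $0\le m_v\le|\Gamma(v)|$, so a single cluster meets all demands.

\begin{definition}[$\alpha$-fairness]
A clustering $\phi$ is \emph{$\alpha$-fair} if every $v\in V$ satisfies
\[
|\{u\in\Gamma(v):\phi(u)=\phi(v)\}|\ \ge\ \alpha m_v .
\]
\end{definition}

\begin{definition}[\textsc{Individually Fair $k$-center}]
Let $\OPT$ be the least radius of a $1$-fair clustering. An \emph{$(\alpha,\rho)$-approximation} is an algorithm that always returns an $\alpha$-fair clustering of radius at most $\rho\cdot\OPT$.
\end{definition}

\section{Results}

We first prove the lower bound for each step of the staircase, and then give algorithms that match it.

\subsection{Hardness Results}

\begin{definition}[\textsc{Label Cover}]
An instance consists of a simple bipartite graph $(A,B,E)$ without isolated vertices, finite alphabets $\Lambda,\Sigma$, and a map $\pi_{ab}:\Lambda\to\Sigma$ for each edge $ab$. A labeling of $A$ by $\Lambda$ and of $B$ by $\Sigma$ satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. The \emph{value} is the largest fraction of edges satisfied by a labeling.
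\end{definition}

We use two classical results.

\begin{fact}[PCP theorem and parallel repetition \cite{AS98,ALMSS98,Raz98}]\label{fact:lc}
For every $\beta>0$ there are alphabets $\Lambda,\Sigma$ and a polynomial-time reduction from \textsc{3Sat} to \textsc{Label Cover} over these alphabets that maps satisfiable formulas to instances of value $1$ and unsatisfiable formulas to instances of value at most $\beta$.
\end{fact}

\begin{fact}[Lebesgue covering theorem; see \cite{HW41}]\label{fact:leb}
If finitely many relatively open sets cover $[0,N]^c$, and no point lies in more than $c$ of them, then one of the sets meets two opposite facets.
\end{fact}

\begin{theorem}\label{thm:hard}
Fix integers $c,N\ge1$, a number $\alpha\in(\frac1{c+1},1]$, and $k\ge(N+1)^c$. Let $F=\{0,\dots,N\}^c$ with the $\ell_\infty$ distance. For instances whose points are located in $F$ and have a common demand $m$, it is NP-hard to distinguish between the following cases:
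\begin{enumerate}
\item[(i)] some $1$-fair clustering has radius at most $1$;
\item[(ii)] every $\alpha$-fair clustering has radius at least $N/2-1$.
\end{enumerate}
This holds with $m$ a constant, and also with $m\ge n^{1-\delta}$ for any fixed $\delta>0$.
\end{theorem}

Here is the idea. Suppose that the composition of a point's neighborhood, viewed as a distribution over clusters, varied continuously across the cube. Fairness requires some cluster to have a share above $1/(c+1)$ at each place, and at most $c$ clusters can have such a share at once. Fact~\ref{fact:leb} would then force one cluster to stretch across the cube. Our reduction allows a clustering to escape this argument only if it encodes a good Label Cover labeling.

The following lemma supplies the continuity. Let $Z=\Sigma_1\times\dots\times\Sigma_T$ be a product of nonempty finite sets. Call a function $x:Z\to F$ \emph{narrow} if any two of its values are at distance at most $1$. Let $Y_s$ be the set of narrow functions that depend only on the first $s$ coordinates. Thus $Y_0\subseteq\dots\subseteq Y_T$, and $|Y_s|$ is determined by $F$ and $\Sigma_1,\dots,\Sigma_s$. For a set $S$ of functions, let
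\[
\Diff(S)=\{\omega\in Z: x(\omega)\ne x'(\omega)\text{ for some }x,x'\in S\}.
\]

\begin{lemma}[Interpolation]\label{lem:interp}
Let $c$ and $1/\eps$ be positive integers. There is $T=T(c,\eps)$ such that the following holds for all $N$ and all $\Sigma_1,\dots,\Sigma_T$. Suppose each $x\in Y_T$ has a probability distribution $\nu_x$ on $Z$, and that
\begin{equation}\label{eq:diffuse}
\nu_x(\{\omega:\omega_{s+1}=\sigma\})\le\frac{\eps}{T|Y_s|}
\qquad\text{for all }0\le s<T,\ x\in Y_s,\ \sigma\in\Sigma_{s+1}.
\end{equation}
Then there is a continuous map $\psi$ from $[0,N]^c$ to the probability distributions on $Y_T$ such that, for every $y$, the support $S$ of $\psi(y)$ satisfies:
\begin{enumerate}
\item[(a)] every value of every $x\in S$ is within distance $1$ of $y$;
\item[(b)] $\nu_w(\Diff(S\cup\{w\}))\le2\eps$ for some $w\in Y_T$.
\end{enumerate}
\end{lemma}

It is essential that $T$ does not depend on the alphabets. Appendix~\ref{app:lemma} proves the lemma.

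\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{Constants.} Choose $\eta>0$ with $1/\eta$ an integer and $\alpha-4\eta>\frac1{c+1}$. A \emph{type} is a vector $\theta\in\{0,\eta,2\eta,\dots,1\}^F$ with $\sum_f\theta_f\le1$. Let $\Theta$ be the set of types, and put $\eps=\eta/(2|\Theta|)$ and $T=T(c,\eps)$.

Given a formula, apply Fact~\ref{fact:lc} to it $T$ times. This gives instances $(A_t,B_t,E_t)$ with alphabets $\Lambda_t,\Sigma_t$, for $1\le t\le T$. We choose them in order, taking the soundness of instance $s+1$ to be
\[
\beta_{s+1}=\frac{\eps}{2T^2|Y_s|^2},
\]
which depends only on alphabets already chosen. Write $A=\prod_tA_t$, $B=\prod_tB_t$ and $\Lambda=\prod_t\Lambda_t$. Let $M$ be a multiple of $1/\eta$ with $(|\Lambda|+|F|)e^{-2\eta^2M}<1$. The numbers $T$ and $M$ and all the alphabets are independent of the formula. Finally, let $P\ge1$ be an integer.

\medskip\noindent\textbf{Construction.} For $x\in Y_T$ and $b\in B$, define the \emph{variable}
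\[
[x,b]=(x;b_1,\dots,b_s),\qquad\text{where $s$ is least with }x\in Y_s.
\]
So $[x,b]$ does not depend on $b_{s+1},\dots,b_T$. Its \emph{location} is the lexicographically first value of $x$. The variable $\xi=(x;b_1,\dots,b_s)$ is \emph{visible} from $a\in A$ if $a_tb_t\in E_t$ for all $t\le s$. In that case it defines a function $\xi^a:\Lambda\to F$ by
\[
\xi^a(\lambda)=x\bigl(\pi_{a_1b_1}(\lambda_1),\dots,\pi_{a_sb_s}(\lambda_s)\bigr).
\]
There are two kinds of points.
\begin{itemize}
\item Each variable has a clique of $|\Theta|MP$ mutually similar points at its location. The clique is divided into $|\Theta|M$ \emph{blocks} of size $P$.
\item Consider any $a\in A$, any variable $\xi$ visible from $a$, and any $M$ distinct blocks whose variables $\xi_1,\dots,\xi_M$ (not necessarily distinct) are visible from $a$ and satisfy
\begin{equation}\label{eq:test}
|\{i:\xi_i^a(\lambda)\ne\xi^a(\lambda)\}|\le2\eta M\qquad\text{for every }\lambda\in\Lambda.
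\end{equation}
For each such choice, add a \emph{test point for $\xi$} at the location of $\xi$. It is similar to exactly the $MP$ points of these blocks.
\end{itemize}
There are no other similar pairs. Every point has demand $m=(1-2\eta)MP$, which is an integer, is at least $P$, and is less than the size of a clique. For $P=1$ the instance has polynomially many points, say $n_1$, and $m$ is a constant. For $P=n_1^{\lceil1/\delta\rceil}$ we have $n\le n_1P\le P^{1+\delta}$, so $m\ge n^{1-\delta}$.

\medskip\noindent\textbf{Completeness.} Suppose the formula is satisfiable, and fix labelings that satisfy all $T$ instances. Let the value of $\xi=(x;b_1,\dots,b_s)$ be $x$ evaluated at the labels of $b_1,\dots,b_s$. Assign the clique of $\xi$ and all test points for $\xi$ to this facility. The radius is at most $1$ because $x$ is narrow. Clique points are satisfied by their own clique. If $\lambda$ is the tuple of labels of $a$, then every $\xi$ visible from $a$ has value $\xi^a(\lambda)$. By \eqref{eq:test}, each test point shares its cluster with at least $(1-2\eta)M$ of its blocks. This gives (i).

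\medskip\noindent\textbf{Soundness.} Suppose the formula is unsatisfiable, and let $\phi$ be an $\alpha$-fair clustering of radius $R$. The type of a block records, for each $f$, the fraction of the block assigned to $f$, rounded down to a multiple of $\eta$. For each variable $\xi$, choose a type $\theta(\xi)$ shared by at least $M$ of its blocks, and call it the type of $\xi$. If $\theta(\xi)_f>0$, then the location of $\xi$ is within distance $R$ of $f$.

Let $\xi$ be visible from $a$. Call a type $\theta$ \emph{close to $(\xi,a)$} if there is a distribution on variables $\zeta$ of type $\theta$, all visible from $a$, such that
\begin{equation}\label{eq:close}
\Pr_\zeta[\zeta^a(\lambda)\ne\xi^a(\lambda)]\le\eta\qquad\text{for every }\lambda\in\Lambda.
\end{equation}

\emph{Step 1: every convex combination $g$ of types close to $(\xi,a)$ has a coordinate greater than $\frac1{c+1}$.}
Mixing the corresponding distributions gives a distribution that satisfies \eqref{eq:close} and has mean type $g$. Draw $\xi_1,\dots,\xi_M$ from it independently. By Hoeffding's inequality and the choice of $M$, with positive probability \eqref{eq:test} holds and $\frac1M\sum_i\theta(\xi_i)_f\le g_f+\eta$ for all $f$. Fix such an outcome. Choose distinct blocks, the $i$-th being a block of $\xi_i$ of type $\theta(\xi_i)$. The instance contains a test point for this choice. If $\phi$ assigns it to $f$, then at most $(g_f+2\eta)MP$ similar points share its cluster. Hence
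\[
g_f\ge\alpha(1-2\eta)-2\eta\ge\alpha-4\eta>\tfrac1{c+1}.
\]

\emph{Step 2: certificates.}
Suppose $\theta$ is not close to $(\xi,a)$. By the minimax theorem, there is a distribution on $\Lambda$ under which every variable $\zeta$ of type $\theta$ visible from $a$ has $\zeta^a\ne\xi^a$ with probability greater than $\eta$. (This is vacuous if there is no such $\zeta$.) For a close type take any distribution on $\Lambda$. Let $\kappa_{\xi,a}$ be the average of these $|\Theta|$ distributions. Since $2\eps=\eta/|\Theta|$, every $\zeta$ visible from $a$ satisfies
\begin{equation}\label{eq:cert}
\kappa_{\xi,a}(\{\lambda:\zeta^a(\lambda)\ne\xi^a(\lambda)\})\le2\eps
\quad\Longrightarrow\quad\theta(\zeta)\text{ is close to }(\xi,a).
\end{equation}

\emph{Step 3: the projected certificates are spread out.}
Choose independent uniform edges $a_tb_t\in E_t$ for $1\le t\le T$, and let $\pi_{ab}:\Lambda\to Z$ be the product of their maps. For $x\in Y_T$, draw $\lambda\sim\kappa_{[x,b],a}$, and let $\nu_x^b$ be the law of $\pi_{ab}(\lambda)$ conditional on $b$.

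Fix $s<T$ and $x\in Y_s$. Let $\sigma(b)$ be a most likely value of $\omega_{s+1}$ under $\nu^b_x$, and let $q(b)$ be its probability. Then
\[
\mathbb E[q(b)]=\Pr\bigl[\pi_{a_{s+1}b_{s+1}}(\lambda_{s+1})=\sigma(b)\bigr].
\]
Condition on all the edges except the $(s+1)$-th. This fixes the variable $[x,b]$, because $x\in Y_s$. The law of $\lambda_{s+1}$ now depends only on $a_{s+1}$, and $\sigma(b)$ depends only on $b_{s+1}$. Together they form a randomized labeling of instance $s+1$, so $\mathbb E[q(b)]\le\beta_{s+1}$.

By Markov's inequality, $q(b)>\eps/(T|Y_s|)$ has probability at most $1/(2T|Y_s|)$. A union bound over $s<T$ and $x\in Y_s$ gives a tuple $b$ for which the distributions $\nu_x=\nu_x^b$ satisfy \eqref{eq:diffuse}. Fix this $b$.

\emph{Step 4: a cover of the cube.}
Take $\psi$ from Lemma~\ref{lem:interp}, and define
\[
g(y)=\sum_{x\in Y_T}\psi(y)_x\,\theta([x,b]),\qquad
U_f=\{y\in[0,N]^c: g(y)_f>\tfrac1{c+1}\}.
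\]
The sets $U_f$ are relatively open. No point lies in more than $c$ of them, since $\sum_fg(y)_f\le1$.

To see that they cover the cube, fix $y$ and take $S$ and $w$ as in (b). The distribution $\nu_w$ is an average over tuples $a$ adjacent to $b$ in every coordinate. So one such $a$ satisfies
\[
\kappa_{[w,b],a}\bigl(\pi_{ab}^{-1}(\Diff(S\cup\{w\}))\bigr)\le2\eps .
\]
Every $[x,b]$ is visible from $a$, and $[x,b]^a=x\circ\pi_{ab}$. By \eqref{eq:cert}, all the types $\theta([x,b])$ with $x\in S$ are close to $([w,b],a)$. Step~1 now puts $y$ in some $U_f$.

By Fact~\ref{fact:leb}, some $U_f$ contains two points at distance $N$. If $y\in U_f$, then $\theta([x,b])_f>0$ for some $x$ in the support of $\psi(y)$. The location of $[x,b]$ is within $R$ of $f$, and by (a) it is within $1$ of $y$. Therefore $N\le2(R+1)$, which is (ii).
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $\alpha\in(0,1]$, let $c=\lfloor1/\alpha\rfloor$, and fix $k>4^c$. Unless $\mathsf P=\mathsf{NP}$, there is no polynomial-time $(\alpha,\frac12k^{1/c}-2)$-approximation. In Euclidean $\R^c$ the same holds with the ratio divided by $\sqrt c$.
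\end{corollary}

\begin{proof}
We have $\alpha>1/(c+1)$. Apply Theorem~\ref{thm:hard} with $N=\lfloor k^{1/c}\rfloor-1$, so that $N/2-1>\frac12k^{1/c}-2$. Passing to the Euclidean norm multiplies each distance by a factor between $1$ and $\sqrt c$.
\end{proof}

\subsection{Algorithmic Results}

The algorithm has two parts. We first show how to meet a $1/c$ fraction of every demand, given a partition of the points that locally has at most $c$ cells (Theorem~\ref{thm:assign}). We then construct such partitions (Theorem~\ref{thm:algo}).

\begin{definition}[$(c,r)$-partition]
A partition $\mathcal P$ of $V$ into \emph{cells} is a \emph{$(c,r)$-partition} if, for every $v\in V$, at most $c$ cells $C$ have $d(v,C)\le4cr$.
\end{definition}

For $X\subseteq V$, let $\core(X)$ be the largest subset of $X$ in which every point $v$ has at least $m_v$ similar points. It exists because such subsets are closed under union, and it is found by repeatedly deleting points that violate the condition.

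\paragraph{The Algorithm, \textsc{Nested-Cores}:} Algorithm~\ref{alg:cores} gives each point $v$ a list of at most $c$ nearby cells. The lists are chosen so that $m_v$ points similar to $v$ have their lists inside the list of $v$. Whatever those points choose, $v$ can join a $1/c$ fraction of them. A standard potential argument then makes the choices stable.

\begin{algorithm}[ht]
\caption{\textsc{Nested-Cores}}\label{alg:cores}
\begin{algorithmic}[1]
\Require An instance, a number $r\ge\OPT$, and a $(c,r)$-partition $\mathcal P$.
\State For $v\in V$ and $1\le j\le c$, let $\mathcal A_j(v)=\{C\in\mathcal P:d(v,C)\le(4j-2)r\}$.
\State For each set $\mathcal A$ that occurs, let $V_{\mathcal A}=\{v:\mathcal A=\mathcal A_j(v)\text{ for some }j\}$.
\State For each $v$, let $L(v)$ be the smallest $\mathcal A$ with $v\in\core(V_{\mathcal A})$.
\State Assign each $v$ to an arbitrary cell $\chi(v)\in L(v)$.
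\While{some $v$ and $C\in L(v)$ have $|\Gamma(v)\cap\chi^{-1}(C)|>|\Gamma(v)\cap\chi^{-1}(\chi(v))|$}
\State $\chi(v)\gets C$
\EndWhile
\State \textbf{return} $\chi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:assign}
Given $r\ge\OPT$ and a $(c,r)$-partition $\mathcal P$, Algorithm~\ref{alg:cores} computes in polynomial time a map $\chi:V\to\mathcal P$ such that every $v$ has $d(v,\chi(v))\le(4c-2)r$ and has at least $m_v/c$ similar points $u$ with $\chi(u)=\chi(v)$.
\end{theorem}

\begin{proof}
The sets $\mathcal A$ with $v\in V_{\mathcal A}$ form a chain $\mathcal A_1(v)\subseteq\dots\subseteq\mathcal A_c(v)$. Each contains the cell of $v$ and has at most $c$ members. By Claim~\ref{cl:cluster} below, the cluster of $v$ in an optimal $1$-fair clustering lies in some $V_{\mathcal A}$, and hence in $\core(V_{\mathcal A})$. So $L(v)$ is well defined. The distance bound holds because $\chi(v)\in\mathcal A_c(v)$.

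Since similarity is symmetric, each move increases the number of similar pairs assigned to a common cell. The loop therefore stops after at most $\binom n2$ moves. At most $cn$ cores are computed.

The point $v$ has at least $m_v$ similar points $u$ in $\core(V_{L(v)})$. For each of them, $L(v)$ belongs to the chain of $u$, so $L(u)\subseteq L(v)$ by minimality. All these points are thus assigned to cells of $L(v)$, and one such cell receives at least $m_v/c$ of them. When the loop stops, $\chi(v)$ receives at least as many points of $\Gamma(v)$ as that cell does.
\end{proof}

\begin{claim}\label{cl:cluster}
Every nonempty $O\subseteq V$ of diameter at most $2r$ lies in some $V_{\mathcal A}$.
\end{claim}

\begin{proof}
Fix $v_0\in O$. Its own cell is at distance $0$, so at most $c-1$ cells have $d(v_0,C)\in(0,4cr]$. Hence there is $j\in\{1,\dots,c\}$ such that no cell has $d(v_0,C)\in(4(j-1)r,4jr]$. For $v\in O$ we have $|d(v,C)-d(v_0,C)|\le2r$. It follows that $\mathcal A_j(v)=\{C:d(v_0,C)\le4(j-1)r\}$, which is the same set for all $v\in O$.
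\end{proof}

\begin{theorem}\label{thm:algo}
For every integer $c\ge1$, there is a deterministic $(1/c,\,12c^2k^{1/c})$-approximation in every metric, with running time polynomial in $c$ and the input size. In Euclidean $\R^D$ there is a deterministic polynomial-time $(\frac1{D+1},\,O(D^{5/2}))$-approximation.
\end{theorem}

\begin{proof}
We describe the algorithm for $r=\OPT$. As usual, we run it for every point-to-facility distance $r$ and keep the best output that is a $1/c$-fair clustering. We may assume $k\le n$.

Choose a maximal set $X\subseteq V$ with pairwise distances greater than $2r$. Each optimal cluster contains at most one of its points, so $|X|\le k$. Map each point of $V$ to a nearest point of $X$, its \emph{representative}, which is within distance $2r$. Put $w=(8c+4)r$, and let $H$ be the graph on $X$ that joins points at distance at most $w$.

Suppose we have a coloring of $X$ with $c$ colors in which each monochromatic component of $H$ lies within distance $\Delta$ of some point of $X$, its \emph{hub}. For each component, form a cell from the points whose representatives belong to it. Two points within $4cr$ of the same point have representatives within $w$ of each other. If these representatives have the same color, the two points are in the same cell. So the cells form a $(c,r)$-partition, and there are at most $k$ of them.

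Run Algorithm~\ref{alg:cores}. For each cell $C$, send $\chi^{-1}(C)$ to a facility within $r$ of the hub of $C$. If two cells use the same facility, fairness can only improve. The result is a $1/c$-fair clustering of radius at most
\begin{equation}\label{eq:radius}
(4c-2)r+2r+\Delta+r\ \le\ \Delta+w .
\end{equation}

In a general metric, let $t=\lfloor ck^{1/c}\rfloor$. Then $\binom{t+c}{c}\ge(\frac{t+c}{c})^c>k$, so Claim~\ref{cl:color} below gives a coloring with $\Delta=(t-1)w$. The radius is at most $tw\le12c^2k^{1/c}r$.

In $\R^D$, let $c=D+1$. Color $x$ with a residue $i$ modulo $D+1$ that differs from the residues of all of $\lfloor x_1/w\rfloor,\dots,\lfloor x_D/w\rfloor$. (If $r=0$, then $H$ has no edges and any coloring works.) Each of these integers changes by at most $1$ along an edge of $H$. On a component of color $i$ it avoids the residue $i$, so it takes at most $D$ consecutive values. The component thus lies in a cube of side $Dw$. We may take $\Delta=D^{3/2}w$, and \eqref{eq:radius} is $O(D^{5/2})\,r$.
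\end{proof}

\begin{claim}[after \cite{Pap20,ABHK21}]\label{cl:color}
Let $t\ge1$, and let $H$ be a graph with fewer than $\binom{t+c}{c}$ vertices. In time polynomial in $|V(H)|$, $t$ and $c$, one can color $V(H)$ with $c$ colors so that each monochromatic component lies in a ball of $H$ of radius $t-1$.
\end{claim}

\begin{proof}
Let $\Ball(x,j)$ and $\Sph(x,j)$ be the sets of vertices at distance at most $j$ and exactly $j$ from $x$ in $H$. Call $S'\subseteq S$ a \emph{separator} of $S$ if each component of $H[S\setminus S']$ lies in a ball of radius $t-1$. If $S'$ is a separator and $1\le j\le t$, then so is
\[
(S'\setminus\Ball(x,j))\cup(S\cap\Sph(x,j)).
\]
Indeed, each new component either lies in $\Ball(x,j-1)$, or avoids $\Ball(x,j)$ and lies in an old component. Start from $S'=S$, and make such replacements while they reduce $|S'|$. At the end,
\begin{equation}\label{eq:sep}
|S'\cap\Ball(x,j)|\le|S\cap\Sph(x,j)|\qquad\text{for all $x$ and }0\le j\le t,
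\end{equation}
where the case $j=0$ holds because $S'\subseteq S$.

Let $S_0=V(H)$, and let $S_{i+1}$ be the separator of $S_i$ found in this way. Summing \eqref{eq:sep} gives
\[
|S_i\cap\Ball(x,j)|\ge\sum_{j'=0}^{j}|S_{i+1}\cap\Ball(x,j')|\qquad(0\le j\le t).
\]
If some $x$ were in $S_c$, induction on $i$ would give $|S_{c-i}\cap\Ball(x,j)|\ge\binom{j+i}{i}$. For $i=c$ and $j=t$ this contradicts the size of $H$. So $S_c=\emptyset$, and the sets $S_i\setminus S_{i+1}$ for $0\le i<c$ are the required color classes.
\end{proof}

Corollary~\ref{cor:hard} and Theorem~\ref{thm:algo} together give Table~\ref{tab:main}. For the Euclidean statement, note that $\alpha>1/(D+1)$ means $\lfloor1/\alpha\rfloor\le D$, so the hard instances fit in $\R^D$.

\begin{corollary}\label{cor:euclid}
Assume $\mathsf P\ne\mathsf{NP}$, fix $\alpha\in(0,1]$, and let $c=\lfloor1/\alpha\rfloor$. In general metrics, the best ratio of a polynomial-time $\alpha$-fair approximation is $\Theta(k^{1/c})$. In Euclidean $\R^D$ with $D$ fixed, it is $\Theta(k^{1/c})$ if $\alpha>1/(D+1)$, and $O(1)$ otherwise.
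\end{corollary}

The algorithm uses the metric only through the coloring of $X$, so it also applies to graph metrics. We use the following theorem of Distel \cite{Dis23} and Liu \cite{Liu23}. Let $\mathcal G$ be a minor-closed class that does not contain all graphs. Put $c(\mathcal G)=3$ if $\mathcal G$ contains every planar graph, and $c(\mathcal G)=2$ otherwise. There is a constant $K$ such that, for every graph in $\mathcal G$ with positive edge lengths and every $w>0$, the vertices have a $c(\mathcal G)$-coloring in which each monochromatic set connected by steps of length at most $w$ has diameter at most $Kw$.

\begin{corollary}\label{cor:minor}
Let $\mathcal G$ be such a class containing all paths, and consider the shortest-path metrics of its edge-weighted graphs. For $\alpha\le1/c(\mathcal G)$ there is an $(\alpha,O_{\mathcal G}(1))$-approximation whose running time is $3^k$ times a polynomial. For $\alpha>1/c(\mathcal G)$, no algorithm that runs in polynomial time for each fixed $k$ has a ratio independent of $k$, unless $\mathsf P=\mathsf{NP}$.
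\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:algo}, try all colorings of $X$ with $c=c(\mathcal G)$ colors. One of them has $\Delta\le Kw$, and \eqref{eq:radius} applies. For the lower bound, use Theorem~\ref{thm:hard} in dimension $c(\mathcal G)-1$ with $N$ large. The set $F$ is then the vertex set of a path or a planar grid, whose graph distance is between one and two times the $\ell_\infty$ distance.
\end{proof}

\section{Conclusion}

For the radius objective, we have determined the approximability of feature-based individually fair clustering at every fixed fairness level $\alpha$, up to a factor that depends only on $\alpha$. The ratio has order $k^{1/\lfloor1/\alpha\rfloor}$, and in $\R^D$ it becomes independent of $k$ exactly at $\alpha=1/(D+1)$. These results do not settle the sum objectives with a fixed finite exponent $p$. They also leave open the trade-off when $\alpha$ tends to zero with $k$. For example, Theorem~\ref{thm:algo} gives ratio $O(\log^2k)$ at $\alpha=1/\lceil\log_2k\rceil$, where Corollary~\ref{cor:hard} gives no lower bound.

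\appendix
\section{Proof of Lemma~\ref{lem:interp}}\label{app:lemma}

Define $\ell_0=0$ and $\ell_j=1+c\,\ell_{j-1}$. Put $\ell=\ell_{1/\eps}$ and $T=c\ell$.

For $0\le s\le T$, let $K_s$ be the simplicial complex on the vertex set $Y_s$ in which $S\subseteq Y_s$ is a simplex if
\[
\nu_w(\Diff(S\cup\{w\}))\le\eps\,(1+s/T)\qquad\text{for some }w\in Y_s .
\]
We call $w$ a \emph{witness} for $S$. A singleton is witnessed by its own element, and $K_0\subseteq\dots\subseteq K_T$. We identify a complex with its geometric realization, the set of probability distributions supported on a simplex. Every point of $K_T$ satisfies (b), so it suffices to construct a continuous map $\psi:[0,N]^c\to K_T$ that satisfies (a).

For a nonempty set $S$ of functions, let
\[
\hull(S)=\bigl\{x:Z\to F\ \big|\ x(\omega)\in\{z(\omega):z\in S\}\text{ for every }\omega\bigr\}.
\]
Taking hulls creates no new disagreements: $\Diff(\hull(S))=\Diff(S)$, and $\Diff(\hull(S)\cup\{w\})=\Diff(S\cup\{w\})$ for every $w$.

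A \emph{box of level $s$} is a set $Q=\hull(S)$, where $\emptyset\ne S\subseteq Y_s$ and the values taken by members of $S$ are all within distance $1$ of each other. Such a box is a subset of $Y_T$, contains the hull of each of its nonempty subsets, and is also a box of every higher level. Write $K_s[Q]$ for the subcomplex of $K_s$ induced on $Q\cap Y_s$. Witnesses need not lie in $Q$.

The next claim says that spheres in a box can be filled after a bounded increase in level.

\begin{claim}\label{cl:fill}
Let $j\ge0$ and $s+\ell_j\le T$. Let $Q$ be a box of level $s$ with
\[
\nu_x(\Diff(Q))\le j\eps\qquad\text{for all }x\in Q\cap Y_{s+\ell_j}.
\]
Then for $1\le i\le c$, every continuous map $g:\mathbb S^{i-1}\to K_s[Q]$ is homotopic to a constant in $K_{s+\ell_j}[Q]$. Equivalently, it extends to a map from the $i$-dimensional disk into $K_{s+\ell_j}[Q]$.
\end{claim}

\begin{proof}
We use induction on $j$. If $j=0$, then any $w\in Q\cap Y_s$ witnesses that $Q\cap Y_s$ is a simplex, so $K_s[Q]$ is contractible.

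Let $j\ge1$, and put $s'=s+\ell_j\ge s+1$ and $W=\Diff(Q)$. Call $J\subseteq Z$ \emph{thin} if $J=\{\omega:\omega_{s+1}\in I\}$ for some $I\subseteq\Sigma_{s+1}$ with $|I|\le|Y_s|$. By \eqref{eq:diffuse},
\begin{equation}\label{eq:thin}
\nu_w(J)\le\eps/T\qquad\text{for every thin $J$ and every }w\in Y_s .
\end{equation}

\medskip\noindent\emph{Case 1: some $x\in Q\cap Y_{s'}$ and some thin $J$ satisfy $\nu_x(W\setminus J)\le\eps$.}

For $z\in Q\cap Y_s$, let $z'$ equal $x$ on $J$ and $z$ elsewhere. Then $z'\in Q\cap Y_{s'}$. Let $S$ be a simplex of $K_s[Q]$ with witness $w$, and let $S'=\{z':z\in S\}$. We have
\[
\Diff(S\cup S'\cup\{w\})\subseteq\Diff(S\cup\{w\})\cup J .
\]
By \eqref{eq:thin}, $S\cup S'$ is a simplex of $K_{s'}[Q]$. So the inclusion $K_s[Q]\to K_{s'}[Q]$ is homotopic, along straight lines, to the simplicial map $z\mapsto z'$.

All the functions $z'$ agree with $x$ outside $W\setminus J$. They therefore form a single simplex of $K_{s'}[Q]$, with witness $x$. Hence the inclusion is homotopic to a constant, and so is $g$.

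\medskip\noindent\emph{Case 2: there is no such pair.} Then the hypothesis of the claim gives
\begin{equation}\label{eq:drop}
\nu_x(W\cap J)\le(j-1)\eps\qquad\text{for every thin $J$ and every }x\in Q\cap Y_{s'} .
\end{equation}
We will cut the disk into small pieces, each carried by a box whose members disagree only inside a thin set, and fill the pieces by induction.

\emph{Rounding.} List $Q\cap Y_s$ as $x_1,\dots,x_h$, where $h\le|Y_s|$, and identify $\Sigma_{s+1}$ with $\{1,\dots,L\}$. For a probability distribution $\mu=(\mu_1,\dots,\mu_h)$ on this list, define
\[
z_\mu(\omega)=x_e(\omega),\qquad\text{where $e$ is least with }\mu_1+\dots+\mu_e\ge\omega_{s+1}/L .
\]
This has two properties.
\begin{enumerate}
\item[(R1)] $z_\mu\in Y_{s+1}\cap\hull(\operatorname{supp}\mu)$, because the selected index has $\mu_e>0$.
\item[(R2)] If a finite family of distributions has $\ell_1$-diameter less than $1/L$, then their roundings agree outside a thin set. Indeed, for each $e$ their $e$-th partial sums lie in a closed interval of length less than $1/L$, which contains at most one multiple of $1/L$. Apart from these at most $h$ values of $\omega_{s+1}/L$, all the distributions select the same index.
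\end{enumerate}

\emph{Subdivision.} By simplicial approximation, we may assume that $g$ is simplicial for some triangulation of the sphere. View the disk as the cone over this triangulation. Send the apex to $x_1$ and extend affinely, to get a map $\hat g$ from the disk to the distributions on $\{x_1,\dots,x_h\}$. Subdivide barycentrically until the image of every simplex under $\hat g$ has $\ell_1$-diameter less than $1/L$.

Label each vertex $u$ of the subdivision by $z_{\hat g(u)}$. For each simplex $\tau$, let $Q_\tau$ be the hull of the labels of its vertices. By (R1), $Q_\tau$ is a box of level $s+1$ contained in $Q$. If $\tau'$ is a face of $\tau$, then $Q_{\tau'}\subseteq Q_\tau$. By (R2), $\Diff(Q_\tau)\subseteq W\cap J$ for some thin $J$, so \eqref{eq:drop} gives
\begin{equation}\label{eq:small}
\nu_x(\Diff(Q_\tau))\le(j-1)\eps\qquad\text{for every }x\in Q_\tau\cap Y_{s'} .
\end{equation}

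\emph{The boundary.} Let $g_1$ be the map on the sphere that sends each vertex of the subdivision to its label and is affine on each simplex. A simplex $\tau$ of the subdivided sphere lies in a simplex of the original triangulation. So $g$ maps $\tau$ into one simplex $S$ of $K_s[Q]$. By (R1), the labels of $\tau$ lie in $\hull(S)$. Thus $S$ together with these labels is a simplex of $K_{s+1}[Q]$, with the same witness as $S$. It follows that $g_1(\tau)\subseteq K_{s+1}[Q_\tau]$, and that $g_1$ is homotopic to $g$ in $K_{s+1}[Q]$ along straight lines.

\emph{The interior.} We extend $g_1$ over the disk in order of dimension, so that each $e$-dimensional simplex $\tau$ is mapped into $K_{s+1+e\ell_{j-1}}[Q_\tau]$. This already holds on the sphere. Send each remaining vertex to its label. Now let $\tau$ be a remaining simplex of dimension $e$, where $1\le e\le i$. Its boundary is already mapped into $K_t[Q_\tau]$, where $t=s+1+(e-1)\ell_{j-1}$. We have $t+\ell_{j-1}\le s+1+c\,\ell_{j-1}=s'$. So by \eqref{eq:small}, the induction hypothesis applies to $Q_\tau$ as a box of level $t$, and it gives the required extension over $\tau$.

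The whole disk is now mapped into $K_{s'}[Q]$. Hence $g_1$, and therefore $g$, is homotopic to a constant there.
\end{proof}

For $j=1/\eps$, the bound assumed in Claim~\ref{cl:fill} holds for every box. Divide $[0,N]^c$ into unit cubes. For each face $\tau$ of this division, let $Q_\tau$ be the set of functions whose values are vertices of $\tau$. This is the hull of the corresponding constant functions, so it is a box of level $0$, and these boxes grow with $\tau$.

Let $\psi$ send each grid point to the constant function with that value. Extend $\psi$ in order of dimension so that each $e$-dimensional face $\tau$ is mapped into $K_{e\ell}[Q_\tau]$. Claim~\ref{cl:fill} allows this, since the boundary of $\tau$ is a sphere already mapped into $K_{(e-1)\ell}[Q_\tau]$, and $e\ell\le T$. The resulting map is continuous and takes values in $K_T$, which gives (b). If $y\in\tau$, then $\psi(y)$ is supported on $Q_\tau$, and every vertex of $\tau$ is within distance $1$ of $y$. This gives (a). \qed

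\end{document}
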